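\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\pagestyle{headings}
\mainmatter

\title{Planar Correlation Clustering to Within Any Fraction of the Boundary Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Clustering to Within a Fraction of the Boundary Weight}
\institute{}
\maketitle

\begin{abstract}
We give an approximation scheme for the energy of correlation clustering in
planar graphs with arbitrary rational edge weights of both signs. For every
$\epsilon>0$ it returns a clustering whose energy exceeds that of any competitor
by at most $\epsilon$ times the absolute weight of the edges that the competitor
cuts. The algorithm is deterministic and runs in time $f(\epsilon)$ times a fixed
polynomial. Unlike the error of the known scheme for minimizing disagreements,
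this error does not grow with edges that the competitor leaves uncut. When the
optimal energy is in magnitude at least a fixed fraction of the optimal boundary
weight, the guarantee of $2/3$ given by the best bipartition improves to
$1-\epsilon$. The result is theoretical, as our $f$ is doubly exponential in a
power of $1/\epsilon$.
\end{abstract}

\section{Introduction}

We study how accurately an image can be segmented, in polynomial time, from
local evidence about its boundaries. The evidence is a real weight on each edge
of a planar graph of pixels or superpixels. A negative weight favors a boundary
and a positive weight opposes one. Correlation clustering~\cite{BBC} asks for a
partition of minimum \emph{energy}, the total weight of the edges between its
parts. The model is widely used for segmentation~\cite{Andres,YIF}, although
minimizing the energy is NP-hard even in planar graphs~\cite{Bachrach}.

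Yarkony, Ihler and Fowlkes~\cite{YIF} proved that the best bipartition of a
planar graph, which is found by perfect matching, attains at least two thirds of
the optimal energy. In particular, one can test whether any clustering has
negative energy. They used this test as the oracle of a linear programming bound
that was almost always tight in their experiments, and the method was later
extended to hierarchies~\cite{YF}. To our knowledge, two thirds has remained the
best ratio proved for the energy.

Work on approximation has mostly used a different normalization. The weight of
\emph{disagreements} is the energy plus the absolute weight of all negative
edges. It has a constant-factor approximation in planar graphs~\cite{Demaine},
and Klein, Mathieu and Zhou~\cite{KMZ} gave a polynomial-time approximation
scheme. That is the closest earlier result. The two objectives have the same
minimizers, but their approximations behave differently. Every fragment of
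texture that fails to close into a contour adds to the disagreements, and so to
the permitted error. With enough texture, the partition with a single segment is
a $(1+\epsilon)$-approximation, whatever else the image contains.

The obstacle to a finer guarantee is that the usual planar approximation schemes
for network design~\cite{Klein,BKM,BHM} start from a subgraph whose length is
comparable to the error scale. Their prize-collecting versions count uncollected
prizes in that scale~\cite{BHMpc}. Here the negative edges can outweigh the
optimal boundary by any factor. Moreover, a negative edge pays only once, so
pieces of a solution cannot be replaced independently by shortest paths.

In this paper, we give an efficient approximation scheme for planar graphs whose
error is an arbitrarily small fraction of the weight of the boundary itself.
There are three ingredients. First, repeated calls to the oracle of~\cite{YIF}
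produce a short skeleton. Away from the skeleton, every closed curve costs at
least a fixed multiple of its length, although single edges may still be
negative. Second, we divide the rest of the graph into cells whose size grows
with their distance from the skeleton. Each negative edge belongs to at most one
cell. Third, the averaging argument behind the two-thirds bound shows that
optimal curves in a cell cannot run alongside each other. They can therefore be
given disjoint territories and found separately by matching.

We borrow several tools. These are the strips and columns of~\cite{Klein,BKM},
prize-collecting clustering~\cite{BHM}, shifted dissections with
portals~\cite{Arora}, layering~\cite{Baker}, low-diameter partitions~\cite{KPR}
and color coding~\cite{AYZ}. Our cells follow the Whitney decomposition of
classical analysis. A skeleton assembled from cycles was also used, for planar
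bisection, by Fox, Klein and Mozes~\cite{FKM}.

\section{Correlation Clustering}

Let $G$ be a planar graph with $m$ edges and rational weights $\theta_e$. We
identify a clustering with the set $X$ of edges that it cuts, and write
\[
 \theta(X)=\sum_{e\in X}\theta_e,\qquad
 \|X\|=\sum_{e\in X}|\theta_e|,\qquad
 CC^\star(\theta)=\min_X\theta(X).
\]
We call $\|X\|$ the \emph{boundary weight} of $X$. Since $X$ may be empty,
$CC^\star(\theta)\le0$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a planar graph with rational
weights $\theta$ and a rational $\epsilon\in(0,1]$, returns a clustering $X$ with
\begin{equation}\label{eq:main}
 \theta(X)\le\theta(Y)+\epsilon\|Y\|\qquad\text{for every clustering }Y.
\end{equation}
Its running time is $2^{2^{\mathrm{poly}(1/\epsilon)}}$ times a polynomial in the
input size whose degree does not depend on $\epsilon$.
\end{theorem}

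Equivalently, $\theta(X)\le CC^\star(\theta+\epsilon|\theta|)$. The loss is no
more than the effect of raising each weight by a fraction $\epsilon$ of its
magnitude.

\begin{corollary}
In a planar graph, the following can be computed in polynomial time for each
fixed $\epsilon\in(0,1]$ and $c\in(0,1]$.
\begin{enumerate}
\item A clustering with $\theta(X)\le(1-\epsilon)CC^\star(\theta)$, provided that
some optimal clustering $Y$ has $|\theta(Y)|\ge c\|Y\|$.
\item A clustering with $\theta(X)\le CC^\star(\theta+\beta)$, where the constant
$\beta=\epsilon\max_e|\theta_e|$ is added to every weight.
\item A clustering with $\theta(X)-\epsilon\|X\|\le CC^\star(\theta)\le\theta(X)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first, use accuracy $c\epsilon$. The second follows directly from
(\ref{eq:main}). For the third, define $\lambda$ by
$\lambda+\frac\epsilon2|\lambda|=\theta$ and run the algorithm on $\lambda$ with
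accuracy $\epsilon/2$. Then $\lambda(X)\le CC^\star(\theta)$, and
$\theta-\lambda\le\epsilon|\theta|$ on every edge. \qed
\end{proof}

The constant $\beta$ plays the role of the threshold that sets the coarseness of
the segmentation in~\cite{YIF}. The third statement gives a lower-bound whose gap
can be read from the output.

To compare the guarantees, take one triangle with weights $(-1,-1,-1)$ and $t$
disjoint triangles with weights $(-1,2,2)$. The optimal energy is $-3$, and the
best bipartition has energy $-2$. The empty cut has energy $0$, yet its
disagreements are within a factor $1+3/t$ of optimal. Inequality (\ref{eq:main})
requires energy at most $-3+3\epsilon$ for every $t$.

Some restriction on the graph appears to be necessary. Give capacities positive
weights and scaled demands negative weights. A clustering has negative energy
only if one of its parts has a boundary of negative weight. So (\ref{eq:main})
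for general graphs, with any fixed $\epsilon<1$, would approximate sparsest cut
within a constant. That is NP-hard under the Unique Games
Conjecture~\cite{CKKRS}.

\section{Clusterings and Circulations}

We may treat the components of $G$ separately. Let $D$ be the planar dual of $G$.
Clusterings of $G$ correspond to \emph{bridgeless} edge sets of $D$, that is,
unions of cycles. Bipartitions correspond to \emph{even} sets, in which all
degrees are even. For weights $w$, let $\OPT(w)$ be the minimum weight of a
bridgeless set. For a graph or an edge set, $|\cdot|$ counts edges.

Let $\Gamma=\mathbb Z_2\times\mathbb Z_2$. A \emph{chain} $g$ assigns an element
of $\Gamma$ to each edge. Its boundary $\partial g(v)$ is the sum of its values
over the edge ends at $v$, and it is a \emph{circulation} if $\partial g=0$. We
write $w(g)$ and $|g|$ for the weight and size of its support. By the four-color
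theorem, the bridgeless sets of a plane graph are exactly the supports of
circulations.

Applying the three nonzero linear maps $\Gamma\to\mathbb Z_2$ to a circulation
gives three even sets, which cover each edge of its support exactly twice. Hence
\begin{equation}\label{eq:cone}
 \lambda(C)\ge0\text{ for all even }C
 \quad\Longrightarrow\quad
 \lambda(g)\ge0\text{ for all circulations }g.
\end{equation}
The same count gives the bound of~\cite{YIF},
\begin{equation}\label{eq:YIF}
 \tfrac32\,CC_2^\star\le CC^\star\le CC_2^\star\le0,
\end{equation}
where $CC_2^\star$ is the minimum weight of an even set. In any graph, with
weights of either sign, a minimum-weight edge set with prescribed odd-degree
vertices can be found in polynomial time by matching~\cite{EJ}. This includes the
computation of $CC_2^\star$.

We prove Theorem~\ref{thm:main} through the following statement about unit
weights. From now on, \emph{efficiently} means deterministically, in time a fixed
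polynomial in the input size times a function of the accuracy parameters.

\begin{proposition}\label{prop:unit}
Let $D$ be a plane graph with weights $\sigma_e\in\{-1,1\}$. Let
$0<\alpha\le\frac12$, $0<\zeta\le1$ and $w=\sigma+2\alpha$. One can efficiently
find a bridgeless set $X$ with $w(X)\le\OPT(w)+\zeta|\OPT(\sigma)|$.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:main} from Proposition~\ref{prop:unit}]
Let $T=-CC_2^\star$, and let $Y$ minimize $\theta(Y)+\epsilon\|Y\|$. If $T=0$,
the empty cut is optimal by (\ref{eq:YIF}). Otherwise we return the better of the
best bipartition and the set constructed below. The bipartition suffices unless
$\theta(Y)+\epsilon\|Y\|<-T$. In that case (\ref{eq:YIF}) gives
$T\le\|Y\|\le T/(2\epsilon)$.

Delete from $D$ all edges with $|\theta_e|>T/\epsilon$. None of them is in $Y$.
Put $\mu=\epsilon T/(8m)$, and let $k_e$ be the least nonzero integer with
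$\mu k_e\ge\theta_e$. Then $\mu k_e\le\theta_e+2\mu$. Replace $e$ by a path of
$|k_e|$ edges, each with the sign of $k_e$. The new graph has
$O(m^2/\epsilon^2)$ edges, and a bridgeless set uses all or none of each path.
Since we rounded up, $\mu|\OPT(\sigma)|\le\frac32T$.

Apply the proposition with $\alpha=\epsilon/8$ and $\zeta=\epsilon/4$. Using
$T\le\|Y\|$,
\[
 \theta(X)\le\mu w(X)
 \le\theta(Y)+\frac{\epsilon T}4
   +\frac\epsilon4\Bigl(\|Y\|+\frac{\epsilon T}4\Bigr)+\frac{3\epsilon T}8
 \le\theta(Y)+\epsilon\|Y\|.
\]
The dependence of the running time on $\epsilon$ is computed in
Section~\ref{sec:dp}. \qed
\end{proof}

\section{Building a Skeleton with the Cut Oracle}

Both sides of the inequality in Proposition~\ref{prop:unit} add over components,
so assume that $D$ is connected. Start with $H=\emptyset$. While some even set
$C$ has $(\sigma+\alpha)(C\setminus H)<0$, add $C$ to $H$. Each test is one
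matching computation, and each round adds an edge.

The final set $H$ is bridgeless and satisfies $(\sigma+\alpha)(H)\le0$. Together
with the stopping rule and (\ref{eq:cone}), this gives
\begin{equation}\label{eq:H}
 |H|\le\frac{|\OPT(\sigma)|}{\alpha},\qquad
 w(Y\setminus H)\ge\alpha|Y\setminus H|\quad\text{for all bridgeless }Y.
\end{equation}
If $H$ is empty, then the empty set is optimal for $w$. Otherwise we reduce to
the following problem, in which the skeleton is connected.

\begin{proposition}\label{prop:core}
Let $D$ be a connected plane graph with weights $w_e\in[-1,2]$, and let $K$ be a
connected subgraph with at least one edge. Let $\alpha,\eta\in(0,1]$, and suppose
that
\begin{equation}\label{eq:coercive}
 w(Y)\ge\alpha|Y|-2|Y\cap K|\qquad\text{for all bridgeless }Y.
\end{equation}
One can efficiently find a bridgeless set $X$ with $w(X)\le\OPT(w)+\eta|K|$.
\end{proposition}

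The reduction uses prize-collecting clustering, due to Bateni, Hajiaghayi and
Marx~\cite{BHM}, in the following form (see also~\cite{BHKM}). Given a graph with
nonnegative edge lengths and vertex potentials, one can find in polynomial time a
subgraph $Z$ of length at most twice the total potential, with this property. For
every subgraph $U$ there is a vertex set, of total potential at most the length
of $U$, such that any two vertices outside this set that are connected in $U$ are
also connected in $Z$.

\begin{proof}[of Proposition~\ref{prop:unit} from Proposition~\ref{prop:core}]
Put $\gamma=\zeta\alpha^2/20$ and $\eta=\zeta\alpha\gamma/6$. Contract each
component of $H$ to a vertex whose potential is its number of edges divided by
$\gamma$. Give the other vertices potential zero and all edges length one, and
compute $Z$. Let $K_1,K_2,\dots$ be the components of $H\cup Z$ that contain
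edges of $H$, and let $H_i=H\cap K_i$. Then $\sum_i|K_i|\le3|H|/\gamma$, and we
have the following.
\begin{quote}
$(\ast)$ For every edge set $U$ there is $Q\subseteq H$ with $|Q|\le\gamma|U|$
such that each component of $U$ contains edges of $H_i\setminus Q$ for at most
one $i$.
\end{quote}
Call this $i$ the index of the component. If there is none, use index $1$.

Let $w_i$ equal $2$ on $H\setminus H_i$ and $w$ elsewhere, so that
$w\le w_i\le w+3$. By (\ref{eq:H}), every bridgeless $Y$ satisfies
\begin{equation}\label{eq:wi}
 w(Y)\ge\alpha|Y|-2|Y\cap H|,\qquad w_i(Y)\ge\alpha|Y|-2|Y\cap H_i|.
\end{equation}
An optimal set for $w$ therefore has at most $2|H|/\alpha$ edges. Apply $(\ast)$
to it and group its components by index. On the group of index $i$, the weights
$w_i$ and $w$ differ only within $Q$. Hence
\[
 \sum_i\OPT(w_i)\le\OPT(w)+6\gamma|H|/\alpha.
\]

Apply Proposition~\ref{prop:core} to each pair $(w_i,K_i)$ to obtain $X_i$.
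Replace $X_i$ by the empty set if $w_i(X_i)>0$. By (\ref{eq:wi}), the union
$U=\bigcup_iX_i$ has at most $2|H|/\alpha$ edges.

The sets $X_i$ may share negative edges, so we do not return their union.
Instead, in each component $A$ of $U$, keep one set $X_i\cap A$ that minimizes
$w_i(X_i\cap A)$. The result $X$ is bridgeless. Apply $(\ast)$ to $U$. If $i$ is
not the index of $A$, then (\ref{eq:wi}) gives
$w_i(X_i\cap A)\ge-2|A\cap H_i\cap Q|$. Our choice in $A$ is no worse than
choosing its index, so
\[
 w(X)\le\sum_iw_i(X_i)+2|Q|
 \le\OPT(w)+\Bigl(\frac{10\gamma}\alpha+\frac{3\eta}\gamma\Bigr)|H|.
\]
The last term equals $\zeta\alpha|H|$, which is at most $\zeta|\OPT(\sigma)|$.
\qed
\end{proof}

It remains to prove Proposition~\ref{prop:core}. Figure~\ref{fig:alg} summarizes
the two stages.

\begin{figure}[t]
\fbox{\begin{tabular}{cc}
\begin{minipage}[t]{0.46\textwidth}
\mbox{\bf Skeleton construction}
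\begin{algorithmic}
\State $H=\emptyset$
\While{some even $C$ has\\ \hspace{2em}$(\sigma+\alpha)(C\setminus H)<0$}
 \State $H=H\cup C$
\EndWhile
\State Group $H$ into $K_1,K_2,\dots$
\State Solve each $(w_i,K_i)$ and combine
\end{algorithmic}
\end{minipage}
&
\begin{minipage}[t]{0.48\textwidth}
\mbox{\bf Optimization around one skeleton}
\begin{algorithmic}
\State Cut the faces of $K$ into plates
\For{each shift $(u,t)$}
 \State Divide the plates into cells
 \State Tabulate the cost of each cell
 \State Run the dynamic program
\EndFor
\State Return the best clustering found
\end{algorithmic}
\end{minipage}
\end{tabular}}
\caption{(left) The algorithm of Proposition~\ref{prop:unit}. (right) The
algorithm of Proposition~\ref{prop:core}.\label{fig:alg}}
\end{figure}

\section{Decomposing the Graph into Cells}

\subsection{Patch Edges}

We need a way to reroute curves without collecting a negative weight twice. Form
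$D^+$ by giving each edge of $D$ a parallel \emph{patch} edge of weight $4$. The
original edges are called \emph{real}. We use three facts.
\begin{enumerate}
\item[(P1)] If no real edge is used by two of the chains $g_1,g_2,\dots$, then
$w(\sum_ig_i)\le\sum_iw(g_i)$.
\item[(P2)] Adding the value of each patch edge to its real twin turns a
circulation of $D^+$ into a circulation of $D$ of no greater weight.
\item[(P3)] Every even set or circulation $g$ of $D^+$ that uses no real edge of
$K$ has $w(g)\ge\alpha|g|$.
\end{enumerate}
The first two are checked edge by edge. By (\ref{eq:cone}), it suffices to prove
the third for an even set $C^+$. Let $C$ consist of the edges of $D$ that have
exactly one copy in $C^+$. Then $C$ is even, and
\[
 w(C^+)-\alpha|C^+|\ \ge\ w(C)-\alpha|C|+2|C\cap K|\ \ge\ 0.
\]
For the first inequality, a real edge used alone contributes equally to both
sides. A patch edge used alone contributes $4-\alpha\ge w_e-\alpha+2$ to the
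left. A pair of twins contributes $w_e+4-2\alpha\ge0$ to the left and nothing to
the right.

\subsection{Plates}

A \emph{plate} is a connected plane graph $B$, with a map to $D$ and a closed
walk around its outer face. The walk may pause at a vertex for a step. If it has
$P$ steps, its visits are the \emph{corners} $0,\dots,P-1$, and the step that
leaves corner $p$ is \emph{side} $p$. Several corners may lie at one vertex. Some
edges of $B$ are \emph{owned} by $B$. We write $d_B$ for distance in $B$, with
unit edge lengths. For example, each face of $K$, cut open along its boundary, is
a plate that owns its interior edges.

The next lemma refines these plates so that nearby corners have nearby numbers.
It is proved in Appendix~A.

\begin{lemma}\label{lem:plates}
Let $1/\delta$ be a positive integer and $\Lambda=15/\delta$. In polynomial time
one can construct the following objects.
\begin{itemize}
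\item A connected plane graph $\hat K$ with $|\hat K|\le7|K|$, obtained by
drawing new paths in the faces of $K$. It has a map to $D^+$ that fixes $K$. Each
new edge has weight $4$ and maps to a patch edge or to a single vertex.
\item A plate for each face of $\hat K$, whose corners and sides correspond to
those of the face and have the same images in $D$. Each edge of $D$ outside $K$
is the image of exactly one owned edge, and no edge of $K$ is.
\item In each plate $B$, a nonempty set of \emph{active} corners with
\begin{equation}\label{eq:chord}
 |p-q|\le\Lambda\,(d_B(p,q)+1)\qquad\text{for all active }p,q.
\end{equation}
\end{itemize}
For every circulation $f$ of $D$, there are a chain $\phi$ on $\hat K$, chains
$g_B$ on the owned edges and patch copies of edges of each plate, and values
$b_B(p)\in\Gamma$ that vanish off the active corners, such that
\begin{equation}\label{eq:conserve}
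 \partial g_B(v)=\sum_{p\text{ at }v}b_B(p)\ \ (v\in B),\qquad
 \partial\phi(v)=\sum_{(B,p)\text{ at }v}b_B(p)\ \ (v\in\hat K),
\end{equation}
and such that $w(\phi)+\sum_Bw(g_B)\le w(f)+48\delta|K|$ and
$\sum_B|g_B|\le|f|+8|K|$.
\end{lemma}

Note that the plates have $2|\hat K|\le14|K|$ corners in all.

\subsection{Cells and Portals}

Fix a plate $B$ with $P$ corners. Give each vertex a depth and a position,
\[
 h(v)=1+\min_pd_B(v,p),\qquad
 x(v)=\min\Bigl\{P-1,\ \min_p\bigl(p+\Lambda d_B(v,p)\bigr)\Bigr\},
\]
where $p$ ranges over the active corners. Across an edge, $h$ changes by at most
$1$ and $x$ by at most $\Lambda$. By (\ref{eq:chord}) and the triangle
inequality,
\begin{equation}\label{eq:position}
 |x(v)-p|\le\Lambda\,(d_B(v,p)+1)\qquad\text{for every active }p.
\end{equation}

Let $R\ge2$ be an integer, and let $J\ge0$ be the least integer with
$R^{J+3}\ge P$. The cells depend on a \emph{shift} $(u,t)$, common to all plates,
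where $u\in[0,1)$ and $t$ is an integer. The \emph{level} of $v$ is
$\lfloor\log_Rh(v)-u\rfloor$, clipped to the range $0,\dots,J$. A vertex of level
$j$ has $h(v)\ge R^j$. If $j<J$, it also has $h(v)<R^{j+2}$.

For $j<J$, divide the corners into intervals according to the value of
$\lfloor(p+t)/R^{j+3}\rfloor$. At level $J$, use one interval containing all
corners. Each interval $I_Z$ of level $j$ defines a \emph{cell} $Z$, which
contains the vertices of level $j$ with $x(v)\in I_Z$. The intervals are nested,
so the cells of a plate form a tree. A cell owns the owned edges of $B$ that have
both ends in it.

The \emph{portals} of $Z$ are every $R^j$-th corner of $I_Z$, starting with the
first. There are at most $R^3$ of them. For $v\in Z$, let $\pi(v)$ be the last
portal not exceeding $x(v)$, so $|\pi(v)-x(v)|<h(v)$. From $v$ we can walk to a
nearest active corner and then along the boundary. By (\ref{eq:position}),
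\begin{equation}\label{eq:portal}
 d_B(v,\pi(v))\le3\Lambda h(v).
\end{equation}

Call an edge of $B$ \emph{split} if its ends lie in different cells, and let
$h_e$ be the larger depth of its ends. A vertex at an active corner has level
$0$. Call that corner \emph{misplaced} if it is outside the interval of the cell
containing its vertex. Put
\[
 \tau=\frac2{\ln R}+\frac\Lambda R.
\]

\begin{lemma}\label{lem:shift}
Choose $u$ uniformly, and independently choose $t$ uniformly modulo the largest
$R^{J+3}$ of any plate. Then an edge $e$ is split with probability at most
$\tau/h_e$, and an active corner is misplaced with probability at most $\tau$.
\end{lemma}
\begin{proof}
The ends of $e$ can have different levels only if their depths are $h_e-1$ and
$h_e$. This then has probability at most
$\log_R\frac{h_e}{h_e-1}\le2/(h_e\ln R)$. If both ends have level $j<J$, their
intervals differ with probability at most $\Lambda/R^{j+3}\le\Lambda/(Rh_e)$. If
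both have level $J$, the edge is not split. For an active corner $p$ at $v$,
(\ref{eq:position}) gives $|x(v)-p|\le\Lambda$. So $p$ is misplaced with
probability at most $\Lambda/R^3$. \qed
\end{proof}

The value of $u$ matters only through comparisons of $R^u$ with the numbers
$h(v)/R^j$. We can therefore list all the resulting decompositions efficiently.

A \emph{state} of a cell $Z$ is an assignment $b_Z$ of elements of $\Gamma$ to
its portals, with sum zero. A chain of $D^+$ \emph{realizes} the state if its
boundary is the image of $b_Z$ in $D$ and all its real edges are owned by $Z$. It
may use any patch edges. The following lemma is proved in Appendix~B.

\begin{lemma}\label{lem:cell}
For every state of a cell of level $j$, one can efficiently find a realization
whose weight is within $\tau R^j$ of the minimum.
\end{lemma}

Let $T_Z(b_Z)$ be the weight of this realization. For the zero state we use the
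zero chain, which is optimal by (P3).

\section{Optimization using Dynamic Programming}\label{sec:dp}

\subsection{An Energy on the Cells}

An \emph{assignment} consists of a state $b_Z$ for each cell and an offset
$c_B\in\Gamma$ for each plate. It gives side $p$ of $B$ the color
\[
 c_B+\sum_{Z\text{ in }B}\ \sum_{q\le p}b_Z(q).
\]
Since states sum to zero, $Z$ contributes only if both $p$ and $p+1$ lie in
$I_Z$. We then say that $Z$ \emph{covers} the side. For an edge $e$ of $\hat K$,
let $\phi(e)$ be the sum of the colors of its two sides. Define
\[
 \mathcal E=w(\phi)+\sum_ZT_Z(b_Z).
\]

The colors before and after a corner $p$ differ by $\sum_Zb_Z(p)$. Summing over
the corners at a vertex $v$ of $\hat K$ gives
\begin{equation}\label{eq:states}
 \partial\phi(v)=\sum_{(B,p)\text{ at }v}\ \sum_{Z\text{ in }B}b_Z(p).
\end{equation}
Conversely, for given states, every chain $\phi$ satisfying (\ref{eq:states})
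comes from some choice of offsets. Indeed, two such chains differ by a
circulation of $\hat K$, which is a $\Gamma$-combination of face boundaries.

By (\ref{eq:states}), the image of $\phi$ and the tabulated realizations add up
to a circulation of $D^+$. They use disjoint sets of real edges. By (P1) and
(P2), \emph{every assignment decodes to a bridgeless set of weight at most
$\mathcal E$}.

We fix the parameters in the following order:
\[
 \frac1\delta=\Bigl\lceil\frac{400}\eta\Bigr\rceil,\qquad
 R\text{ least with }\tau\le\frac{\alpha\eta}{8000\Lambda},\qquad
 M=\Bigl\lceil\frac{1024R^3}\eta\Bigr\rceil,\qquad
 k=\Bigl\lceil\frac{112}\eta\Bigr\rceil.
\]
Call a cell \emph{nonzero} if its state is nonzero. Call an assignment
\emph{sparse} if each side is covered by at most $M$ nonzero cells.

\begin{proposition}\label{prop:sparse}
For some shift, there is a sparse assignment with
$\mathcal E\le\OPT(w)+\eta|K|/2$.
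\end{proposition}
\begin{proof}
Let $f$ be a circulation of weight $\OPT(w)\le0$. By (\ref{eq:coercive}),
$|f|\le2|K|/\alpha$. Take $\phi$, $g_B$ and $b_B$ from Lemma~\ref{lem:plates}.
Let $\Psi$ be the number of misplaced corners plus the sum of $h_e$ over the
split edges in the supports of the $g_B$. By Lemma~\ref{lem:shift}, some shift
has
\[
 \Psi\le\tau\,(2/\alpha+8+14)\,|K|\le24\tau|K|/\alpha\le|K|.
\]

\emph{Moving to the portals.} For each cell $Z$, start with the restriction $g_Z$
of $g_B$ to the edges with both ends in $Z$. Consider a split edge $e=vv'$ with
value $c\ne0$. In the cell of $v$, add $c$ along a shortest patch path from $v$
to $\pi(v)$, and add $c$ to the state at $\pi(v)$. Do the same for $v'$. Also add
$c$ to $\phi$ along the sides between $\pi(v)$ and $\pi(v')$. There are at most
$\Lambda+2h_e\le3\Lambda h_e$ such sides. By (\ref{eq:portal}), dropping $e$ and
making these changes costs at most
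$1+24\Lambda h_e+12\Lambda h_e\le40\Lambda h_e$.

Now consider an active corner $p$ at a vertex $v$. If it is not misplaced, it is
a portal of the cell of $v$, and we add $b_B(p)$ to the state there. Otherwise we
send $b_B(p)$ from $v$ to $\pi(v)$ as above, and add it to $\phi$ between $p$ and
$\pi(v)$. This costs at most $16\Lambda$.

By (\ref{eq:conserve}), the image of each $g_Z$ now realizes a state $b_Z$, and
(\ref{eq:states}) holds. The total cost of this step is at most $40\Lambda\Psi$.

A nonzero cell of level $j\ge1$ contains an end of a split edge counted in
$\Psi$, and that edge has $h_e\ge R^j$. The intervals of level $0$ partition the
corners. Writing $j(Z)$ for the level of $Z$, we obtain
\begin{equation}\label{eq:packing}
 \sum_{Z\text{ nonzero}}R^{j(Z)}\le14|K|+2\Psi\le16|K|,\qquad
 \sum_{Z\text{ nonzero}}|I_Z|\le16R^3|K|,
\end{equation}
where $|I_Z|$ counts corners.

\emph{Making the assignment sparse.} Consider the nonzero cells that have exactly
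$M$ nonzero proper ancestors. Their intervals are disjoint. By
(\ref{eq:packing}), they contain at most $16R^3|K|/M$ corners in all. For each
such cell $Z$, set the states and chains of $Z$ and of all its descendants to
zero, keeping the offsets. The resulting assignment is sparse.

The chains removed for $Z$ have their boundaries on $I_Z$. Their sum can be
closed to a circulation with at most $|I_Z|$ patch edges along that interval. By
(P1) and (P3), their total weight is therefore at least $-4|I_Z|$. Colors change
only on sides covered by $Z$, so $w(\phi)$ rises by at most $4|I_Z|$. This step
costs at most $128R^3|K|/M$ in all.

\emph{Using the tables.} Finally, replace each $g_Z$ by the tabulated realization
of its state. By Lemma~\ref{lem:cell} and (\ref{eq:packing}), this costs at most
$16\tau|K|$. Altogether,
\[
 \mathcal E\le\OPT(w)+\Bigl(48\delta+\frac{960\Lambda\tau}\alpha
   +\frac{128R^3}M+16\tau\Bigr)|K|.
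\]
Each of the four terms in parentheses is at most $\eta/8$. \qed
\end{proof}

\subsection{Decoding a Clustering}

\begin{proof}[of Proposition~\ref{prop:core}]
Arrange the plates in breadth-first layers in the dual of $\hat K$. For some
residue $r$, at most $|\hat K|/k$ edges of $\hat K$ separate a layer
$\ell\equiv r\pmod k$ from layer $\ell+1$. Omit the terms of these edges from
$\mathcal E$. This changes the energy of every assignment by at most
$4|\hat K|/k$. An exact minimizer of the new energy over sparse assignments is
therefore within $56|K|/k\le\eta|K|/2$ of the best sparse assignment for
$\mathcal E$. We show how to find one.

Form a graph with a node for each side and a hub for each plate. Join each hub to
its sides, join consecutive sides of each plate, and join the two sides of each
edge of $\hat K$. This graph is planar. Deleting the links across omitted edges
leaves blocks of at most $k$ layers. For a given block, contract all earlier
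layers to one node and delete all later ones. Every node of the block is then
within distance $3k$ of the contracted node. For the first block, use the hub of
the root plate instead. A planar graph of radius $\rho$ has a tree decomposition
of width at most $3\rho+1$, which can be found in polynomial time~\cite{RS}. So
each block has one of width at most $9k+1$.

Label each side with the offset of its plate and the states of the cells that
cover it, at most $M$ of them nonzero. At most one cell per level covers a side,
so the number of labels is at most
\[
 4\bigl(1+(J+1)4^{R^3}\bigr)^M,\qquad J=O(\log(2|K|)).
\]
Require consecutive sides to agree on the variables they share. The sides covered
by a cell are consecutive, so consistent labelings are exactly the sparse
assignments. Charge $T_Z$ to the first side that $Z$ covers. A cell that covers
no side has only the zero state.

We now have a pairwise Markov random field of treewidth $O(k)$, which dynamic
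programming minimizes exactly. Since $(\log n)^a\le a^{O(a)}n$ for $a\ge2$, this
is efficient. We do this for every shift and return the best decoded set. By
Proposition~\ref{prop:sparse}, its weight is at most $\OPT(w)+\eta|K|$. \qed
\end{proof}

In Theorem~\ref{thm:main}, the numbers $1/\alpha$, $1/\eta$ and $\Lambda$ are
polynomial in $1/\epsilon$, so $R=2^{\mathrm{poly}(1/\epsilon)}$. The dynamic
program and the procedure of Appendix~B both take $2^{\mathrm{poly}(R)}$ times a
fixed polynomial. This gives the stated running time.

\section{Conclusion}

We have shown that the energy of a planar correlation clustering can be minimized
in polynomial time to within any fixed fraction of the boundary weight, however
much evidence lies elsewhere in the image. The test for a negative cut, which
served in~\cite{YIF} to generate constraints, also identifies a small part of the
graph around which the whole problem can be organized.

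The guarantee is multiplicative only when the positive and negative weights along
an optimal boundary do not nearly cancel. We claim no ratio better than $2/3$
without that assumption. The dependence on $\epsilon$ is also far too large for
practical use, and we report no experiments. The skeleton needs only matching
computations, and it would be interesting to combine it with existing solvers.

\section*{Appendix A: Construction of the plates}

We prove Lemma~\ref{lem:plates}, adapting the strips and columns
of~\cite{Klein,BKM}. Start with $\hat K=K$ and the plates given by its faces. For
a circulation $f$, let $\phi$ and $g_B$ be its restrictions to $K$ and to the
owned edges of $B$, and let $b_B$ be the boundary of $g_B$ at the corners. Then
(\ref{eq:conserve}) holds.

\medskip\noindent\textbf{Cutting a plate.}
Take two distinct corners of a plate and a simple path of length $d\ge0$ between
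their vertices. The path may touch the boundary. Close it to a Jordan curve
through the outer face, leaving and entering at the two corners. The two closed
sides of this curve give two plates, each containing a copy of the path. Every
vertex off the path has all its edges and corners in just one of them. Give each
owned edge to one plate that contains it.

In the corresponding face of $\hat K$, draw a new path with $d+1$ edges between
the two corners. It follows the cutting path, with one pause. Thus $\hat K$
remains a plane graph even if the cutting path is trivial or touches the
boundary.

Set $\phi=0$ on the new edges, and divide $g_B$ according to ownership. Keep the
old corner values, giving the value of each end corner to one of its two copies.
For each vertex $v$ of the cutting path, choose a vertex of the new path that
represents it. Add the same element of $\Gamma$ to the two corners on either side
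of the new path there, chosen so that the first equation of (\ref{eq:conserve})
holds at $v$ in one plate. It then holds in the other plate, because it held
before the cut. The second equation is unaffected, since the two added values
cancel. So cutting preserves (\ref{eq:conserve}) at no cost. Distances in the two
plates are no smaller than in the original.

\medskip\noindent\textbf{Strips.}
Call a boundary arc $S$ between distinct corners \emph{long} if
$|S|\ge2(d+1)$, where $|S|$ counts steps and $d$ is the distance between its
ends. If a plate has no long arc, it is finished, with all corners active. In
that case $|p-q|\le2d_B(p,q)+1$.

Otherwise take a shortest long arc $S$, and cut along a shortest path between its
ends. Let $N$ be the new boundary arc. The plate bounded by $S$ and $N$ is a
\emph{strip}. Continue with the other plate, whose perimeter has dropped by at
least $|S|/2$. The initial perimeters sum to $2|K|$, so
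\[
 \sum|S|\le4|K|,\qquad\sum|N|\le2|K|.
\]

No proper subarc of $S$ is long. Hence two corners of $S$ at distance $d$ are at
most $2d+4$ steps apart along $S$. For the two ends of $S$, this follows by first
removing one step. Two corners of $N$ at distance $d$ are at most $d+1$ steps
apart along $N$. Both bounds survive further cuts.

\medskip\noindent\textbf{Columns.}
Orient $S$ and $N$ from their common first corner $s_0=n_0$ to their common last
corner $q$. Let $\Sigma_0$ be the strip, and let $W_0$ be an empty arc. In
general, $\Sigma_i$ is bounded by $S[s_i,q]$, by $N[n_i,q]$, and by a
\emph{column} $W_i$ from $s_i$ to $n_i$. Let $\rho_i(s)$ be the distance in
$\Sigma_i$ from $s$ to $N[n_i,q]$.

Let $s_{i+1}$ be the first corner $s$ strictly between $s_i$ and $q$ with
\begin{equation}\label{eq:column}
 \rho_i(s)+1\le\delta\,|S[s_i,s]|.
\end{equation}
If there is none, $\Sigma_i$ is finished. Otherwise cut along a shortest path
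from $s_{i+1}$ to $N[n_i,q]$, ending at a corner $n_{i+1}$. The new arc is
$W_{i+1}$. The plate containing $S[s_i,s_{i+1}]$ is finished, and the other plate
is $\Sigma_{i+1}$. By (\ref{eq:column}), all the columns together have at most
$4\delta|K|$ edges in $\hat K$. Hence $|\hat K|\le7|K|$.

In a finished plate $B\subseteq\Sigma_i$, the active corners are those on $S$ or
$N$. Number the corners by starting from the last one on $S$, going back along
$S$ to $s_i$, and then following $W_i$ and $N$. If $B=\Sigma_i$, we regard $q$ as
a corner of $S$.

We have already checked (\ref{eq:chord}) for two corners on $S$ and for two on
$N$. So let $s$ be on $S$ and $n$ on $N$, and put $d=d_B(s,n)$ and
$a=|S[s_i,s]|$. If $a\ge2$, the corner before $s$ fails (\ref{eq:column}), so
$\delta(a-1)<d+2$. In all cases $a\le3(d+1)/\delta$. If $i\ge1$, the column $W_i$
came from a shortest path to an arc containing $n$, in a plate containing $B$.
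So $|W_i|\le a+d+1$, which also holds for $i=0$. It follows that
$d_B(n_i,n)\le2a+2d$, and hence $|N[n_i,n]|\le2a+2d+1$. The numbers of $s$ and
$n$ differ by
\[
 a+|W_i|+|N[n_i,n]|\le4a+3(d+1)\le\Lambda(d+1).
\]

\medskip\noindent\textbf{Clearing the inactive corners.}
The inactive corners are the inner corners of the columns. Move the value of each
to an end of its column. To preserve (\ref{eq:conserve}), add this value along
the intervening part of the column, both to $\phi$ and to patch edges in $g_B$.
Each column edge of $\hat K$ accounts for at most one new edge in the support of
$\phi$ and at most two in the supports of the $g_B$. The weight therefore rises
by at most $12\cdot4\delta|K|$, and $\sum_B|g_B|$ rises by at most $8\delta|K|$.
This proves Lemma~\ref{lem:plates}. \qed

\section*{Appendix B: Solving a cell by matching}

We prove Lemma~\ref{lem:cell}. Put $r=R^3$ and $L=R^{j+3}$, so the permitted
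error is $\tau L/r$. Let $A$ be the subgraph of $D^+$ formed by all patch edges
and the real edges owned by the cell. Distances in $A$ are the same as in $D$,
and (P3) applies to every even set of $A$.

Call the images of the portals \emph{terminals}. There are at most $r$ of them,
and they lie on a walk of length less than $L$. So the state has a realization
$g_0$ on at most $L$ patch edges. Let $g$ be an optimal realization, with support
$F$. By (P1) and (P3),
\[
 \alpha|g+g_0|\le w(g)+w(g_0)\le8L,\qquad\text{so}\qquad|F|\le9L/\alpha.
\]

\medskip\noindent\textbf{Claim 1:}
Every even set $C$ of $A$ satisfies $\alpha|C|\le16|C\setminus F|$.

\smallskip
Adding a nonzero $c\in\Gamma$ to $g$ along $C$ gives another realization. The
edges of $C\setminus F$ enter the support, and the edges of $C$ with value $c$
leave it. By optimality,
\[
 w(\{e\in C:g(e)=c\})\le w(C\setminus F).
\]
Summing over the three choices of $c$ gives $w(C\cap F)\le3w(C\setminus F)$.
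Hence $\alpha|C|\le w(C)\le4w(C\setminus F)\le16|C\setminus F|$, as claimed.

In particular, $F$ is a forest. Its leaves are terminals. Breaking it at the
terminals and at the vertices of degree at least three gives fewer than $2r$
edge-disjoint paths $F_1,F_2,\dots$, and $g$ is constant on each.

\medskip\noindent\textbf{Claim 2:}
For $i\ne i'$ and $\Delta>0$, the vertices of $F_i$ within distance $\Delta$ of
$F_{i'}$ lie on a subpath of length at most $34\Delta/\alpha$.

\smallskip
Let $v$ and $v'$ be the first and last such vertices. Join each to $F_{i'}$ by a
path of length at most $\Delta$. Let $C$ be the sum modulo two of these two
paths, of $F_i[v,v']$, and of the part of $F_{i'}$ between their ends. Then $C$
is even, $|C\setminus F|\le2\Delta$, and $|C|\ge|F_i[v,v']|-2\Delta$. Claim~1
gives $|F_i[v,v']|\le32\Delta/\alpha+2\Delta$, as required.

\medskip\noindent\textbf{Assigning territories.}
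We use the theorem of Klein, Plotkin and Rao~\cite{KPR} in the following form.
There is an absolute constant $\kappa$ such that, for a planar graph and any
$\Delta>0$, one can list vertex partitions with two properties. Any two vertices
in the same part are within distance $\Delta$ in the graph, and each edge is cut
by at most a fraction $\kappa/\Delta$ of the partitions. The list comes from
trying all offsets in three rounds of breadth-first chopping, and takes time
polynomial in $\Delta$ and the size of the graph. For $\Delta\le\kappa$, the
partition into single vertices suffices.

Apply this to $D$ with $\Delta=\alpha\tau L/(680r^3)$. Some listed partition cuts
at most $\kappa|F|/\Delta$ edges of $F$. Use it to group the real edges of $A$
into classes. The edges inside one part form a class, and each cut edge is a
class by itself. Then $F$ meets at most
\[
 \nu=\Bigl\lceil2r+\frac{18\kappa L}{\alpha\Delta}\Bigr\rceil
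    =O\Bigl(\frac{r^3}{\alpha^2\tau}\Bigr)
\]
classes. This bound does not depend on $L$.

Color the classes with $1,\dots,2r$. Call the coloring \emph{good} if every class
that meets exactly one path $F_i$ has color $i$. For a set of $n$ classes, one
can construct $2^{O(\nu)}\log n$ maps to $\{1,\dots,\nu\}$ such that every subset
of at most $\nu$ classes is mapped injectively by one of them~\cite{AYZ}.
Composing these with all maps $\{1,\dots,\nu\}\to\{1,\dots,2r\}$ gives a list
that contains a good coloring.

In a good coloring, a real edge of $F_i$ with the wrong color shares its class
with an edge of another path. Both its ends are then within distance $\Delta$ of
that path. By Claim~2, there are at most $(2r)^2\cdot34\Delta/\alpha$ such edges
in all. Replacing each by its patch twin costs at most $5$, for a total of at
most $\tau L/r$.

\medskip\noindent\textbf{Finding the paths.}
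For a given coloring, let $A_i$ consist of all patch edges and the real edges of
color $i$. For each pair of vertices $v,v'$, use matching to find a
minimum-weight edge set of $A_i$ whose odd-degree vertices are $v$ and $v'$, or
an even set if $v=v'$. Let $d_i(v,v')$ be its weight.

Enumerate all abstract forests on at most $2r$ nodes that include the terminals.
Their edges carry distinct colors and nonzero values in $\Gamma$, and we require
the prescribed boundary at the terminals and zero boundary at the other nodes.
For each forest, place the nonterminal nodes at vertices of $D$ so as to minimize
the sum of the $d_i$ over its edges. This is a dynamic program on a forest.

Give the edge set of color $i$ the value of forest edge $i$, and add the
resulting chains. The sum realizes the state. No real edge is available to two
colors, so by (P1) its weight is at most the sum of the $d_i$.

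We return the best realization over all partitions, colorings and forests. For
the partition and good coloring above, and the forest given by $F$, the sum of
the $d_i$ is at most $w(g)+\tau L/r$. The running time is
$2^{O(\nu\log r)}$ times a fixed polynomial. This proves Lemma~\ref{lem:cell}.
\qed

\end{document}
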